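\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cl}[1]{\overline{#1}}

\title{\textbf{LRCs: The Limits of Refined LP Bounds over Large Fields}}
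\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
Gruica, Jany and Ravagnani derived an LP bound for locally recoverable codes (LRCs) by counting the codewords of given weight whose support contains a given set $S$. Their bound uses $|S|=1$. We determine how far it can be improved over large fields by using all sets with $|S|\le s$. Fix the locality $(r,\delta)$ with $r,\delta\ge2$, let $r+\delta-1$ divide the length $n$, and let the relative distance $d/n$ be bounded away from $0$ and $1$. Let $k^*$ be the dimension allowed by the Generalized Singleton Bound. For field sizes $q$ above a very large constant and subexponential in $n$, we construct feasible solutions of value $2^{\Omega(n)}q^{k^*}$ for all $s\le(1-\varepsilon)\min\{k^*,d\}$, even though the program is given disjoint recovery sets. At $s=\min\{k^*,d\}$ the excess over $q^{k^*}$ disappears. For $\delta=2$ and $q\to\infty$ we find its exact exponent. The exponential gap also holds for the recent LP bounds of Li, Wei and Xiong and of Kang and Xiong.
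\end{abstract}

\section{Introduction}

In a \textit{locally recoverable code}, every symbol of a codeword can be rebuilt from a few other symbols. This property is useful in distributed storage, and it has a cost in dimension. The basic measure of the cost is the \textit{Generalized Singleton Bound}~\cite{GHSY,PKLK}. It is attained for many parameters over large fields~\cite{TB}, and the shortening bound of~\cite{CM} refines it by taking the field size into account.

Another line of research adapts Delsarte's linear program~\cite{Del} to locality. Gruica, Jany and Ravagnani~\cite{GJR} introduced the \textit{refined weight distribution} $W_i^S$, which counts the codewords of weight $i$ whose support contains $S$. They proved a MacWilliams-type identity for every $S$ and turned the case $|S|=1$ into an LP bound. Li, Wei and Xiong~\cite{LWX} added moment constraints on the local codes. Kang and Xiong~\cite{KX} obtained a stronger \textit{three-block} program, which splits the weight of a codeword along a recovery set in the sense of Simonis~\cite{Sim}. For short codes over small fields, computations show that such programs often improve on the Singleton-type and shortening bounds~\cite{LWX}.

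All these programs look at the total weight of a codeword together with boundedly many of its coordinates. The identity of~\cite{GJR}, on the other hand, is available for sets of every size. It is natural to ask what can be gained by using it for all $|S|\le s$. We call $s$ the \textit{order} of the resulting program and write $\LP_s$ for its optimum.

In this paper we answer the question over large fields. We work with $(r,\delta)$-locality for fixed $r,\delta\ge2$, with lengths $n$ divisible by $r+\delta-1$, and with $d/n$ bounded away from $0$ and $1$. We give the program as much help as we can: it knows the recovery sets, which are disjoint, and it has a variable for every support. Let $k^*$ be the largest dimension allowed by the Generalized Singleton Bound. For $\delta=2$, as $n,q\to\infty$ with $\log q=o(n)$, we prove that
\[
\LP_s=q^{k^*}\binom{n-s}{\max\{d,n-d\}}^{r/(r+1)}2^{o(n)}\qquad\text{for } s\le(1-\varepsilon)\min\{k^*,d\},
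\]
whereas $\LP_s\le q^{k^*}$ for $s\ge\min\{k^*,d\}$. Thus the refined identities need sets of linear size merely to recover the Generalized Singleton Bound. The exponential gap and the threshold $\min\{k^*,d\}$ hold for every $\delta\ge2$, and also for every sufficiently large fixed $q$. In particular, for large $q$ the bounds on the dimension in~\cite{GJR,LWX,KX} are too large by $\Omega(n/\log q)$. The field sizes that our estimates require are very large, and we make no claim about small fields.

The lower bound comes from an explicit feasible solution. This method of limiting an LP bound is classical, the best known example being Samorodnitsky's lower bound for Delsarte's binary program~\cite{Sam}. Our solution is specified through its binomial moments, as one does for the weight distribution of an MDS code~\cite[Chapter 11]{MS}. Programs for LRCs with a variable for every support appear in~\cite{TCS}, and fixing the pattern on $s$ coordinates is in the spirit of~\cite{SA}. The hierarchies for linear codes studied in~\cite{CJJ} are of a different kind, as they count tuples of codewords. Finally, the program of~\cite{ABHMT} for disjoint recovery sets records the weight on all of them at once, so our lower bound does not apply to it. We are not aware of earlier asymptotic lower bounds of this kind for the programs of~\cite{GJR,LWX,KX}.

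The paper is organized as follows. Section~\ref{sec:lrc} fixes the notation. In Section~\ref{sec:hier} we define $\LP_s$, compare it with the known programs, and bound it from above. Section~\ref{sec:constr} contains the construction and the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:field} we deduce the thresholds for the order and for the field size.

\section{Locally Recoverable Codes}\label{sec:lrc}

Throughout the paper, $r\ge2$ and $\delta\ge2$ are fixed integers and $N:=r+\delta-1\ge3$. The length $n=\ell N$ is a multiple of $N$, the distance $d$ satisfies $1\le d\le n$, and $q\ge N$ is a prime power. Complements are taken in $[n]=\{1,\dots,n\}$. A \textbf{code} is a subspace $\mC\le\F_q^n$. We write $\pi_Y$ for the projection onto $Y\subseteq[n]$, and $\mC(Y)$ for the set of codewords whose support is contained in $Y$.

\begin{definition}
A code $\mC\le\F_q^n$ is an \textbf{$(r,\delta)$-LRC} if every coordinate lies in a set $R$ with $|R|\le N$ such that $\pi_R(\mC)$ has minimum distance at least $\delta$.
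\end{definition}

The case $\delta=2$ is the usual notion of locality $r$. The following result is from~\cite{GHSY,PKLK}.

\begin{theorem}[Generalized Singleton Bound]\label{thm:singleton}
An $(r,\delta)$-LRC of dimension $k$ and minimum distance at least $d$ satisfies $k+(\lceil k/r\rceil-1)(\delta-1)\le n-d+1$. Equivalently,
\[
k\le k^*:=rt+\min\{r,\,n-d+1-Nt\},\qquad\text{where } t:=\lfloor (n-d)/N\rfloor.
\]
\end{theorem}

Note that $r(n-d)/N\le k^*\le n-d+1$. We will work inside the following code.

\begin{notation}\label{not:L}
Partition $[n]$ into $\ell$ \textbf{groups} of size $N$. Let $\mL\le\F_q^n$ be a direct sum of MDS codes of dimension $r$ and distance $\delta$, one on each group. The \textbf{rank} of $Y\subseteq[n]$ is
\[
\rho(Y):=\dim\pi_Y(\mL)=\sum_{R}\min\{|Y\cap R|,r\},
\]
where $R$ runs over the groups. Thus $|\mL^\perp(Y)|=q^{|Y|-\rho(Y)}$. The \textbf{closure} $\cl Y$ is the union of $Y$ and of all groups $R$ with $|Y\cap R|\ge r$. A group is \textbf{partial} for $Y$ if $0<|Y\cap R|<r$, and $p(Y)$ denotes the number of elements of $Y$ in partial groups. A set is \textbf{admissible} if it meets each group in either $0$ or at least $\delta$ elements.
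\end{notation}

\begin{lemma}\label{lem:closure}
For all $Y\subseteq[n]$ the following hold.
\begin{itemize}
\item[(1)] The set $\cl Y^{\,c}$ is admissible and contains every admissible subset of $Y^c$.
\item[(2)] $N\rho(Y)=r|\cl Y|+(\delta-1)p(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (1) holds because $|Y\cap R|<r$ is equivalent to $|R\setminus Y|\ge\delta$. In part (2), a group with $|Y\cap R|=u$ contributes $Nr$ to both sides if $u\ge r$, and $Nu$ otherwise.
\end{proof}

We write $h$ for the binary entropy function and will use the standard estimates
\begin{equation}\label{eq:entropy}
2^{mh(u/m)}/(m+1)\le\binom mu\le2^{mh(u/m)}.
\end{equation}
Our bounds are expressed through the following quantity, defined for $0\le s\le\min\{d,n-d\}$:
\begin{equation}\label{eq:Gamma}
\Gamma_s:=\binom{n-s}{\max\{d,n-d\}}=\min\left\{\binom{n-s}{m}: n-d-s\le m\le n-d\right\}.
\end{equation}
The second equality follows from the symmetry and unimodality of the binomial coefficients.

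\section{A Hierarchy of LP Bounds}\label{sec:hier}

The \textbf{support distribution} of a code lists, for each $X\subseteq[n]$, the number of codewords with support exactly $X$. The MacWilliams-type identities of~\cite[Section 3]{GJR} are linear consequences of the relation $|\mC^\perp(Y)|=q^{|Y|}|\mC(Y^c)|/|\mC|$. We take this relation as a definition.

\begin{definition}
Let $a=(a_X)_{X\subseteq[n]}$ be a real vector with $|a|:=\sum_Xa_X>0$. Its \textbf{dual} $a^\perp$ is defined by
\begin{equation}\label{eq:MW}
\sum_{Z\subseteq Y}a^\perp_Z=\frac{q^{|Y|}}{|a|}\sum_{X\subseteq Y^c}a_X\qquad\text{for all } Y\subseteq[n].
\end{equation}
By M\"obius inversion, this is equivalent to
\begin{equation}\label{eq:MW2}
|a|\,a_Y^\perp=\sum_Xa_X(-1)^{|X\cap Y|}(q-1)^{|Y\setminus X|}.
\end{equation}
We denote the support distribution of $\mL^\perp$ by $\lambda^\perp$.
\end{definition}

\begin{definition}
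For $V\subseteq U\subseteq[n]$ and $0\le i\le n$, the family
\[
\mY(U,V,i):=\{Y\subseteq[n]: Y\cap U=V,\ |Y|=i\}
\]
is a \textbf{cell} of \textbf{order} $|U|$. For a cell $\mY$ we write $a(\mY):=\sum_{Y\in\mY}a_Y$.
\end{definition}

If $a$ is the support distribution of $\mC$, then $W_i^S(\mC)=a(\mY(S,S,i))$. Conversely,
\[
a(\mY(U,V,i))=\sum_{V\subseteq S\subseteq U}(-1)^{|S\setminus V|}\,W_i^S(\mC).
\]
So the cells of order at most $s$ carry the same information as the numbers $W_i^S$ with $|S|\le s$, and their non-negativity is a stronger condition than that of the $W_i^S$.

\begin{definition}\label{def:LP}
Let $0\le s\le n$. A vector $a$ is \textbf{$s$-feasible} if
\begin{itemize}
\item[(i)] $a_\emptyset=1$ and $a_X\ge0$ for all $X$,
\item[(ii)] $a_X=0$ if $0<|X|<d$,
\item[(iii)] $a_X=0$ if $X$ is not admissible,
\item[(iv)] $a^\perp(\mY)\ge\lambda^\perp(\mY)$ for every cell $\mY$ of order at most $s$.
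\end{itemize}
We let $\LP_s$ be the supremum of $|a|$ over all $s$-feasible vectors.
\end{definition}

Constraint (iv) becomes linear after multiplication by $|a|$. The support distribution of a subcode of $\mL$ with minimum distance at least $d$ is $s$-feasible for every $s$, so $\LP_s$ bounds the size of these codes. Restricting to subcodes of $\mL$ only makes a lower bound on the optimum stronger, as the next result shows.

\begin{proposition}\label{prop:compare}
Let $d\ge\delta$ and let $a$ be $N$-feasible. Then the three-block program of~\cite[Definition III.4]{KX} and the convex-hull program of~\cite{LWX} have optimum at least $|a|$. If moreover $a^\perp_Y=0$ whenever $|Y|=1$, then the bound on the dimension given by~\cite[Theorem 4.9]{GJR} is at least $\lfloor\log_q|a|\rfloor$.
\end{proposition}

\begin{proof}
The three-block program maximizes $\sum_wA_w$. Besides the $A_w$, it has one family of variables $y_{u,v,e}$ for each size of a local set, and we set to zero those for sizes below $N$. Put $A_w=\sum_{|X|=w}a_X$. For $x\in[n]$ in the group $R$, sum $a_X$ over the sets $X$ having $u$, $v$ and $e$ elements in the blocks $R\setminus\{x\}$, $R^c$ and $\{x\}$, respectively. Let $y_{u,v,e}$ be the average of these sums over $x$.

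The program requires that all variables are non-negative, that $A_0=1$, that $A_w=0$ for $0<w<d$, and that $y_{u,v,e}=0$ for $0<u+e<\delta$. These conditions follow from (i)--(iii). It also requires
\[
\sum_{u+v=w}y_{u,v,0}=\frac{n-w}{n}A_w,\qquad\sum_{u+v+1=w}y_{u,v,1}=\frac wnA_w,\qquad q^{\delta-1}\sum_{u,v,e}y_{u,v,e}\le q^N\sum_vy_{0,v,0}.
\]
The two identities hold by double counting. The inequality follows from~\eqref{eq:MW}, since (iv) gives $\sum_{Z\subseteq R}a_Z^\perp\ge|\mL^\perp(R)|=q^{\delta-1}$. The last requirement is that the product Krawtchouk transform of $y$ is non-negative. By~\eqref{eq:MW2}, each of its entries is a non-negative combination of numbers $a^\perp(\mY(R,V,i))$, so this follows from (iv). The convex-hull optimum is at least the three-block optimum by~\cite[Proposition IV.5]{KX}.

The variables $a_{ij}$ of~\cite[Theorem 4.9]{GJR} stand for $W_i^{\{j\}}(\mC^\perp)$, and we set $a_{ij}=a^\perp(\mY(\{j\},\{j\},i))$. By (iv) we have $a_{ij}\ge W_i^{\{j\}}(\mL^\perp)$. This gives $a_{ij}\ge0$ and the locality constraint $\sum_{i\le N}a_{ij}\ge q^{\delta-1}-q^{\delta-2}$, while $a_{1j}=0$ by assumption. By~\eqref{eq:MW}, the MacWilliams transform of these variables consists of the numbers $q^na(\mY(\{j\},\{j\},i))/|a|$. They are non-negative and vanish for $i<d$, as required. The objective value $\mu=\sum_{i,j}a_{ij}/i$ satisfies $1+\mu=q^n/|a|$. Since that program minimizes $\mu$, the resulting bound is at least $n-\lceil\log_q(1+\mu)\rceil=\lfloor\log_q|a|\rfloor$.
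\end{proof}

We now record what the hierarchy does prove.

\begin{proposition}\label{prop:upper}
The following hold.
\begin{itemize}
\item[(1)] $\LP_s<2^nq^{k^*}$ for all $s$.
\item[(2)] If $s\ge\min\{k^*,d-1\}$, then $\LP_s\le q^{k^*}$.
\item[(3)] If $s\le\min\{d,n-d\}$, then $\LP_s\le(n+1)^{3N}q^{k^*+r}\,\Gamma_s^{(N-1)/N}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $a$ be $s$-feasible and let $\mY=\mY(U,V,i)$ be a non-empty cell with $|U|\le s$ and $i>n-d$. Sum~\eqref{eq:MW} over $Y\in\mY$. By (i) and (ii), the RHS gives $|\mY|q^i/|a|$. On the LHS, the coefficient of $a_Z^\perp$ is non-negative and depends only on $Z\cap U$ and $|Z|$. By (iv), the LHS is therefore at least $\sum_{Y\in\mY}|\mL^\perp(Y)|$. We obtain
\begin{equation}\label{eq:avg}
|a|\le|\mY|\Big/\sum_{Y\in\mY}q^{-\rho(Y)}.
\end{equation}

Let $Y_0$ consist of $t$ groups and of $n-d+1-Nt$ elements of another group. Then $|Y_0|=n-d+1$ and $\rho(Y_0)=k^*$. Part (1) follows from~\eqref{eq:avg} with $\mY=\mY(\emptyset,\emptyset,n-d+1)$.

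If $s\ge d-1$, part (2) follows from~\eqref{eq:avg} with the cell $\{Y_0\}=\mY(Y_0^c,\emptyset,n-d+1)$. If $s\ge k^*$, take $I\subseteq Y_0$ with $|I|=k^*$ and $\cl I=\cl{Y_0}$. By Lemma~\ref{lem:closure}(1), every admissible subset of $I^c$ has fewer than $d$ elements. Each $\{Z\}$ with $Z\subseteq I$ is a cell of order $|Z|\le s$. Hence~\eqref{eq:MW} gives $q^{k^*}/|a|=\sum_{Z\subseteq I}a_Z^\perp\ge1$.

For part (3) we may assume $s<d$, by part (2). Let $U$ be a union of $u=\lfloor s/N\rfloor$ groups, let $i=N(t+1)$, and let $V=\emptyset$ or $V=U$. Put $t'=t+1$ in the first case and $t'=t+1-u$ in the second. The cell has $\binom{N(\ell-u)}{Nt'}$ members. Of these, $\binom{\ell-u}{t'}$ are unions of groups and have rank $r(t+1)\le k^*+r$. By~\eqref{eq:entropy} their number is at least $|\mY|^{1/N}/(n+1)$, so~\eqref{eq:avg} yields
\[
|a|\le(n+1)\,q^{k^*+r}\,|\mY|^{(N-1)/N}.
\]
The number $|\mY|$ is obtained from $\binom{n-s}{n-d}$, respectively $\binom{n-s}{n-d-s}$, by at most $3N-2$ unit changes of the arguments. Each change costs a factor of at most $n$. By~\eqref{eq:Gamma}, one of the two choices gives $|\mY|\le n^{3N-2}\Gamma_s$.
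\end{proof}

\section{A Large Feasible Solution}\label{sec:constr}

In this section we construct an $s$-feasible vector whose value comes close to the bound of Proposition~\ref{prop:upper}(3). We start from the support distribution of $\mL$, remove the words of weight below $d$, and put a new mass on the zero word. This creates a deficit in the dual, which we confine to sets with a large closure. We also add a small multiple of the distribution that $\mL$ would have over an alphabet of size $\sqrt q$. Its dual will cover the deficit in every cell that contains a set of low rank. In the other cells, the sets that cause an uncovered deficit are exponentially rare, and an unusually small mass on the zero word is enough.

\begin{notation}\label{not:par}
Throughout the section we assume $q\ge2^{20N^4}$ and let
\[
\theta:=q^{-1/(20N^3)},\qquad Q:=\sqrt q=\theta^{-10N^3},\qquad E:=e^{n\theta},\qquad b:=\lceil8(1+n\theta)\rceil.
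\]
Thus $\theta\le2^{-N}$ and $2^b\ge4E^5$. We fix an integer $s$ with $0\le s\le\min\{d,\,k^*-3rb\}$ and put
\[
k_1:=r(t-b),\qquad k_0:=k_1-2b.
\]
Since $k^*\le k_0+(r+2)b+r<k_0+3rb$, we have $k_0>k^*-3rb\ge s$. Moreover $s\le n-d$. Finally, let
\[
G:=\max\left\{\Gamma_s^{r/(r+1)},\,2^{-s}\Gamma_s^{(N-1)/N}\right\},\qquad\xi:=\min\left\{1,\frac{(n+1)E^2Q^b}{G}\right\},\qquad K:=\frac{q^{k_1}}{2E^2\xi}.
\]
We call $Y\subseteq[n]$ \textbf{large} if $|\cl Y|>N(t-b)$, and \textbf{small} otherwise.
\end{notation}

Subsets of small sets are small, and $\emptyset$ is small. By Lemma~\ref{lem:closure}(2), large sets have rank greater than $k_1$. We will often use the bound
\begin{equation}\label{eq:ball}
\sum_{u\le m}\binom nu\le\theta^{-m}(1+\theta)^n\le\theta^{-m}E.
\end{equation}

The first lemma describes the normalized support distribution of $\mL$, with the alphabet size replaced by a real number $x$.

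\begin{lemma}\label{lem:mu}
Let $x\ge Q$ and define $\mu_x$ by $\sum_{X\subseteq Y^c}\mu_x(X)=x^{-\rho(Y)}$ for all $Y\subseteq[n]$. Then $\mu_x$ is positive on admissible sets and zero on all other sets. If $X$ is admissible and $X'\subseteq X$, then
\begin{equation}\label{eq:decay}
\mu_x(X')\le\theta^{|X\setminus X'|}\mu_x(X).
\end{equation}
\end{lemma}

\begin{proof}
M\"obius inversion in each group gives $\mu_x(X)=\prod_Rx^{-r}g(|X\cap R|)$, where
\[
g(u)=\sum_{v=0}^u(-1)^{u-v}\binom uvx^{\max\{v-\delta+1,0\}}.
\]
We have $g(0)=1$ and $g(u)=0$ for $0<u<\delta$. For $\delta\le u\le N$, the terms with $v<u$ contribute at most $2^Nx^{u-\delta}$ in absolute value. Hence $\frac12\le g(u)/x^{u-\delta+1}\le\frac32$. It follows that $g(u')/g(u)\le3/x\le\theta^N$ whenever $u\ge\delta$ and $u'<u$. Multiplying over the groups gives~\eqref{eq:decay}.
\end{proof}

Let $\mu:=\mu_q+Q^{-k_1}\mu_Q$. This function also satisfies~\eqref{eq:decay}, and
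\[
M(Y):=\sum_{X\subseteq Y^c}\mu(X)=q^{-\rho(Y)}\left(1+Q^{\rho(Y)-k_1}\right).
\]
The solution is obtained by gluing two modifications of $M+1/K$. The first one has the right minimum distance, and the second one has a positive dual.

\begin{definition}\label{def:a}
Let $c_j:=Q^{-k_1}(Q-1)^j+K^{-1}(q-1)^j$ and
\[
F_0(Y):=\frac1K+\sum_{\substack{X\subseteq Y^c\\|X|\ge d}}\mu(X),\qquad F_1(Y):=q^{-\rho(Y)}\Bigg(1+\sum_{j\ge k_0}c_j\binom{\rho(Y)}j\Bigg).
\]
Put $F(Y)=F_0(Y)$ if $Y$ is large, and $F(Y)=F_1(Y)$ if $Y$ is small. For the rest of the section, $a$ is the vector defined by
\[
\sum_{X\subseteq Y^c}a_X=K\,F(Y)\qquad\text{for all } Y\subseteq[n].
\]
\end{definition}

Since $k_0\ge1$, we have $F(\emptyset)=F_1(\emptyset)=1$, and so $|a|=K$.

\begin{lemma}\label{lem:close}
We have $|F_1(Y)-F_0(Y)|\le M(Y)$ for all $Y$, and $|F_1(Y)-F_0(Y)|\le E^{-2}M(Y)$ for all small $Y$.
\end{lemma}

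\begin{proof}
Write $\rho=\rho(Y)$. The Binomial Theorem gives $\sum_{j\ge0}c_j\binom\rho j=Q^{\rho-k_1}+q^\rho/K$. Therefore $F_1(Y)-F_0(Y)=S_1-S_2$, where
\[
S_1=\sum_{\substack{X\subseteq Y^c\\|X|<d}}\mu(X),\qquad S_2=q^{-\rho}\sum_{j<k_0}c_j\binom\rho j.
\]
Both sums are non-negative, and $S_1\le M(Y)$.

For $j<k_0$ we have $q^j/K\le2E^2Q^{2(j-k_1)}\le Q^{j-k_1}$, because $k_1-j\ge2b$. Hence $c_j\le2Q^{j-k_1}\le2Q^{-b}Q^{(j-k_1)/2}$. Using $Q^{-1/2}\le\theta$ we get
\[
q^\rho S_2\le2Q^{-b}Q^{(\rho-k_1)/2}\left(1+Q^{-1/2}\right)^\rho\le Q^{-b}E\left(1+Q^{\rho-k_1}\right).
\]
Thus $S_2\le E^{-2}M(Y)$ for all $Y$.

Now let $Y$ be small and put $X_0=\cl Y^{\,c}$. Then $|X_0|\ge n-N(t-b)\ge d+b$. By Lemma~\ref{lem:closure}(1) and~\eqref{eq:decay},
\[
S_1\le\mu(X_0)\sum_{j\ge b}\binom nj\theta^j\le M(Y)\,2^{-b}(1+2\theta)^n\le E^{-2}M(Y).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:primal}
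The vector $a$ satisfies constraints (i), (ii) and (iii) of Definition~\ref{def:LP}.
\end{proposition}

\begin{proof}
By M\"obius inversion,
\begin{equation}\label{eq:aX}
a_X=K\sum_{Z\supseteq X^c}(-1)^{|Z\cap X|}F(Z).
\end{equation}
By Lemmas~\ref{lem:closure}(1) and~\ref{lem:mu}, the value $F(Z)$ depends only on $\cl Z$. Suppose $0<|X\cap R|<\delta$ for a group $R$, and fix $x\in X\cap R$. Every $Z\supseteq X^c$ has at least $r$ elements in $R$, so $F(Z)=F(Z\cup\{x\})$. The terms of~\eqref{eq:aX} then cancel in pairs, which proves (iii).

If we replace $F$ by $F_0$ in~\eqref{eq:aX}, the result is $1$ for $X=\emptyset$, $0$ for $0<|X|<d$, and $K\mu(X)$ for $|X|\ge d$. When $|X|<d$, every $Z\supseteq X^c$ is large and the replacement changes nothing. This gives (ii) and $a_\emptyset=1$. When $X$ is admissible and $|X|\ge d$, Lemma~\ref{lem:close} and~\eqref{eq:decay} give
\[
\left|\frac{a_X}K-\mu(X)\right|\le E^{-2}\sum_{Z\supseteq X^c}M(Z)=E^{-2}\sum_{X'\subseteq X}2^{|X\setminus X'|}\mu(X')\le E^{-2}(1+2\theta)^n\mu(X)\le\mu(X).
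\]
Hence $a_X\ge0$.
\end{proof}

We turn to the dual. For $Y\subseteq[n]$ we write $w(Y):=Q^{k_1-\rho(Y)}$.

\begin{proposition}\label{prop:dual}
If $\rho(Y)<k_0$, then $a_Y^\perp=\lambda_Y^\perp$. If $\rho(Y)\ge k_0$, then
\[
\frac{a_Y^\perp-\lambda_Y^\perp}{2Eq^{|Y|-k_1}}\ge\xi+\frac{w(Y)}{2E^2}-\begin{cases}w(Y)&\text{if $Y$ is large,}\\0&\text{if $Y$ is small.}\end{cases}
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:MW} we have
\begin{equation}\label{eq:aY}
a_Y^\perp=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}q^{|Z|}F(Z).
\end{equation}
Consider the polynomial
\[
P_Y(z):=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}q^{|Z|-\rho(Z)}(1+z)^{\rho(Z)}=\prod_Rf_{|Y\cap R|}(z),
\]
where
\[
f_u(z)=\sum_{v=0}^u(-1)^{u-v}\binom uvq^{\max\{v-r,0\}}(1+z)^{\min\{v,r\}}.
\]
For $u\le r$ we have $f_u(z)=z^u$. For $u>r$ the term $v=u$ dominates, and $f_u(z)\ge q^{u-r}(1-2^N/q)(1+z)^r$ coefficient by coefficient. So $P_Y$ has non-negative coefficients, degree $\rho:=\rho(Y)$, and leading coefficient at least $q^{|Y|-\rho}(1-1/Q)^n$. Moreover $P_Y(0)=\lambda_Y^\perp$.

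If we replace $F$ by $F_1$ in~\eqref{eq:aY}, the result is
\[
\lambda_Y^\perp+\sum_{j\ge k_0}c_j\,[z^j]P_Y(z).
\]
The last sum vanishes if $\rho<k_0$. Otherwise we keep only its term $j=\rho$. As $(1-1/Q)^2\ge e^{-\theta}$, this term is at least
\[
(1-1/Q)^{2n}\,q^{|Y|-\rho}\left(Q^{\rho-k_1}+q^\rho/K\right)\ge E^{-1}q^{|Y|-k_1}\left(w(Y)+2E^2\xi\right).
\]

The replacement changes nothing if $Y$ is small, and in particular if $\rho<k_0$. If $Y$ is large, it changes only the terms with $Z$ large. For these we have $\rho(Z)>k_1$, and so
\[
M(Z)\le2q^{-k_1}w(Z)\le2q^{-k_1}w(Y)\,Q^{|Y\setminus Z|}.
\]
By Lemma~\ref{lem:close}, the total change is at most
\[
2q^{|Y|-k_1}w(Y)\sum_{Z\subseteq Y}Q^{-|Y\setminus Z|}\le2Eq^{|Y|-k_1}w(Y).
\]
The statement follows.
\end{proof}

It remains to sum the estimate of Proposition~\ref{prop:dual} over a cell. We will need to know that the rank can be lowered inside a cell by bounded changes. The proof uses a standard zero-sum argument.

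\begin{lemma}\label{lem:exchange}
Let $Y$ and $Y^*$ lie in the same cell, with $\rho(Y^*)<\rho(Y)$. Then the cell contains a set $Y'$ with $\rho(Y')=\rho(Y)-1$ and $|Y\triangle Y'|\le2N^2$.
\end{lemma}

\begin{proof}
The integers $|Y^*\cap R|-|Y\cap R|$ lie in $[-N,N]$ and sum to zero. Order them by appending a non-negative term whenever the current sum is at most $0$, and a negative term otherwise. All partial sums then lie in $(-N,N]$. If there are more than $2N$ terms, two of the first $2N+1$ partial sums coincide, and we can split off at most $2N$ terms with sum zero. By induction, the groups can be partitioned into classes of size at most $2N$, each with sum zero.

Replacing $Y$ by $Y^*$ on the groups of one class gives a member $Y''$ of the cell with $|Y\triangle Y''|\le2N^2$. The rank is additive over the groups, so $\rho(Y'')<\rho(Y)$ for some class. Pass from $Y$ to $Y''$ by exchanging one element at a time. All intermediate sets lie in the cell, and each exchange alters the rank by at most $1$. One of these sets has rank $\rho(Y)-1$.
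\end{proof}

\begin{proposition}\label{prop:cells}
Every cell $\mY=\mY(U,V,i)$ of order $s$ satisfies
\begin{equation}\label{eq:cell}
\sum_{\substack{Y\in\mY\\Y\text{ large}}}w(Y)\le\sum_{\substack{Y\in\mY\\\rho(Y)\ge k_0}}\left(\xi+\frac{w(Y)}{2E^2}\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu_j$ be the number of members of $\mY$ of rank $k_0+j$. These members have $w(Y)=Q^{2b-j}$, and they can be large only if $j>2b$. In particular~\eqref{eq:cell} is clear if $\xi=1$, so we assume $\xi=(n+1)E^2Q^b/G$.

Suppose first that $\mY$ contains a set of rank at most $k_0$. By Lemma~\ref{lem:exchange}, each member of rank $k_0+j$, with $j>0$, differs in at most $2N^2j$ elements from a member of rank $k_0$. By~\eqref{eq:ball},
\[
\nu_j\le\theta^{-2N^2j}E\nu_0\le(Q/2)^jE\nu_0.
\]
The LHS of~\eqref{eq:cell} is therefore at most $2^{-2b}EQ^{2b}\nu_0\le Q^{2b}\nu_0/(2E^2)$. The sets of rank $k_0$ contribute at least this much to the RHS.

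From now on we assume that all members of $\mY$ have rank greater than $k_0$. We call the elements of $U^c$ \textbf{free}. Fix $j>2b$ and let $\mY_j$ be the family of large members of $\mY$ of rank $k_0+j$. For $Y\in\mY_j$, Lemma~\ref{lem:closure}(2) gives
\[
r\left(|\cl Y|-N(t-b)\right)+(\delta-1)p(Y)=N(j-2b).
\]
Both terms on the left are non-negative. Since $n-d-N<Nt\le n-d$, we obtain
\begin{equation}\label{eq:shape}
p(Y)\le Nj\qquad\text{and}\qquad n-d-Nj\le|\cl Y|\le n-d+Nj.
\end{equation}

\begin{claim}\label{cl:A}
If $Y\in\mY_j$, then $\cl Y\setminus Y$ contains fewer than $Nj$ free elements.
\end{claim}

\begin{clproof}
We have $\rho(V)\le s\le k_0$. So we can choose at most $j$ groups such that deleting all free elements of $Y$ in them lowers the rank by at least $j$. Say that $u$ elements are deleted. The chosen groups contain at most $Nj-u$ elements outside $Y$. If the claim fails, the other groups therefore contain at least $u$ free elements of $\cl Y\setminus Y$. Adding $u$ of them does not change the rank. This produces a member of $\mY$ of rank at most $k_0$, a contradiction.
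\end{clproof}

Call a group $R$ \textbf{tight} for $Y$ if $|Y\cap R|=r$ and $Y\cap R$ contains a free element. Call it \textbf{open} if $Y\cap R=\emptyset$ and $R$ contains a free element. A set $Y\in\mY_j$ is \textbf{flexible} if it has at least $4N^2j$ tight groups and at least $4N^2j$ open groups. Otherwise it is \textbf{rigid}.

\begin{claim}\label{cl:B}
At most $\nu_j/(2E^2)$ members of $\mY_j$ are flexible.
\end{claim}

\begin{clproof}
Let $Y$ be flexible. Delete a free element from each of $j$ tight groups, and add a free element to each of $j$ open groups. This gives at least $\binom{4N^2j}{j}^2\ge(4N^2)^{2j}$ distinct members $Y'$ of $\mY$, all of rank $k_0+j$. Since $r\ge2$, the $2j$ modified groups are partial for $Y'$. By~\eqref{eq:shape}, $Y'$ has at most $(N+2)j$ partial groups, and $Y\triangle Y'$ is a subset of size $2j$ of their union. Hence each $Y'$ arises from at most
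\[
\binom{N(N+2)j}{2j}\le\left(\frac{eN(N+2)}2\right)^{2j}\le2^{-j}(4N^2)^{2j}
\]
flexible sets. So there are at most $2^{-j}\nu_j\le\nu_j/(2E^2)$ flexible sets.
\end{clproof}

\begin{claim}\label{cl:C}
At most $(n+1)E^2Q^{j/2}|\mY|/G$ members of $\mY_j$ are rigid.
\end{claim}

\begin{clproof}
We may assume that a rigid set exists. Recall that $Q^{j/2}=\theta^{-5N^3j}$.

Suppose that some rigid $Y$ has fewer than $4N^2j$ open groups. Every free element outside $\cl Y$ lies in an open or a partial group. By~\eqref{eq:shape},
\[
d-Nj\le n-|\cl Y|\le s+4N^3j+N^2j,
\]
so $d-s\le5N^3j$. Then~\eqref{eq:Gamma} and~\eqref{eq:ball} give $G\le\Gamma_s\le\binom{n-s}{d-s}\le EQ^{j/2}$, and the claim is trivial.

We may therefore assume that every rigid set has fewer than $4N^2j$ tight groups. Call a group \textbf{exceptional} for a rigid set $Y$ if it is partial, or tight, or contains a free element of $\cl Y\setminus Y$. By~\eqref{eq:shape} and Claim~\ref{cl:A}, there are at most $5N^2j$ such groups. Sort the rigid sets into classes according to their exceptional groups and their intersections with them. By~\eqref{eq:ball} and $2^N\le1/\theta$, there are at most $\theta^{-10N^2j}E$ classes.

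Let $\mathbf Y$ be a uniformly random member of one class. For a non-exceptional group $R$, the set $\mathbf Y\cap R$ is either empty, or it equals $(V\cap R)\cup(R\setminus U)$ and has at least $r$ elements. Say that $R$ \textbf{varies} if both cases occur. Then $V\cap R=\emptyset$, and $R$ has at least $r+1$ free elements because it is not tight. Each of them lies in $\mathbf Y$ with the same probability $p_R$. The set $\mathbf Y$ is determined by one bit for each varying group, so its entropy satisfies $H(\mathbf Y)\le\sum_{R\text{ varies}}h(p_R)$.

Put $m=i-|V|$, so that $|\mY|=\binom{n-s}m$. By the concavity of $h$ and by~\eqref{eq:entropy},
\[
\sum_{R\text{ varies}}|R\setminus U|\,h(p_R)\le\sum_{x\notin U}h\left(\Pr[x\in\mathbf Y]\right)\le(n-s)\,h\left(\frac m{n-s}\right)\le\log_2\left((n+1)|\mY|\right).
\]
On the left, $|R\setminus U|\ge r+1$ always, and $|R\setminus U|=N$ with at most $s$ exceptions. Hence the size of the class is
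\begin{equation}\label{eq:class}
2^{H(\mathbf Y)}\le(n+1)\min\left\{|\mY|^{1/(r+1)},\,2^s|\mY|^{1/N}\right\}.
\end{equation}

Finally we compare $|\mY|$ with $\Gamma_s$. For $Y\in\mY_j$, Claim~\ref{cl:A} gives $|\cl Y|-s-Nj\le m\le|\cl Y|$. By~\eqref{eq:shape}, there is an integer $m'$ with $n-d-s\le m'\le n-d$ and $|m-m'|\le2Nj$. Every $m'$-subset of $U^c$ differs from some $m$-subset in at most $2Nj$ elements. So~\eqref{eq:Gamma} and~\eqref{eq:ball} give
\[
\Gamma_s\le\binom{n-s}{m'}\le\theta^{-2Nj}E\,|\mY|.
\]
The RHS of~\eqref{eq:class} is therefore at most $(n+1)\theta^{-2Nj}E|\mY|/G$. We multiply by the number of classes and use $10N^2+2N\le5N^3$.
\end{clproof}

By Claim~\ref{cl:B}, the flexible sets of all ranks contribute at most $\sum_{Y\in\mY}w(Y)/(2E^2)$ to the LHS of~\eqref{eq:cell}. By Claim~\ref{cl:C}, the rigid sets contribute at most
\[
\frac{(n+1)E^2|\mY|}{G}\sum_{j>2b}Q^{2b-j/2}\le\frac{(n+1)E^2Q^b}{G}\,|\mY|=\xi|\mY|.
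\]
Since all members of $\mY$ have rank at least $k_0$, this proves~\eqref{eq:cell}.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $r,\delta\ge2$, let $N=r+\delta-1$ divide $n$, and let $1\le d\le n$. Suppose $q\ge2^{20N^4}$ and put $b=\lceil8(1+nq^{-1/(20N^3)})\rceil$. For every integer $s$ with $0\le s\le\min\{d,\,k^*-3rb\}$ there is an $s$-feasible vector $a$ with
\[
|a|\ge q^{k^*-3rb}\,\max\left\{\Gamma_s^{r/(r+1)},\ 2^{-s}\,\Gamma_s^{(N-1)/N}\right\}.
\]
Moreover, $a_Y^\perp=\lambda_Y^\perp$ for all $Y$ with $|Y|\le k^*-3rb$.
\end{theorem}

\begin{proof}
Take the vector of Definition~\ref{def:a}. Constraints (i)--(iii) hold by Proposition~\ref{prop:primal}. All members of a cell have the same size, so Propositions~\ref{prop:dual} and~\ref{prop:cells} give (iv) for the cells of order $s$. A cell of smaller order is a disjoint union of cells of order $s$. Thus $a$ is $s$-feasible. The last assertion follows from Proposition~\ref{prop:dual}, as $k^*-3rb<k_0$.

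Since $n+1\le E/\theta$, we have $2(n+1)E^4\le2^b/\theta\le Q^b$. Therefore
\[
|a|=K\ge\frac{q^{k_1}G}{2(n+1)E^4Q^b}\ge q^{k_1-b}G\ge q^{k^*-3rb}G.\qedhere
\]
\end{proof}

\begin{remark}
Up to weight $k^*-3rb$, the dual of our solution agrees support by support with the dual of the genuine LRC $\mL$. So the lower bound survives the addition of any constraint, linear or not, that involves only these dual entries and holds for all $(r,\delta)$-LRCs of length $n$. In particular, it cannot be avoided by describing $(r,\delta)$-locality more precisely in terms of the supports of low-weight dual codewords.
\end{remark}

\section{Thresholds for the Order and the Field Size}\label{sec:field}

In this section we combine Theorem~\ref{thm:main} with Proposition~\ref{prop:upper}. The error term of the theorem is controlled by
\begin{equation}\label{eq:error}
3rb\log_2q\le27r\log_2q+24rn\,q^{-1/(20N^3)}\log_2q.
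\end{equation}
This is a small multiple of $n$ as soon as $q$ is large and $(\log q)/n$ is small. Our first consequence is uniform in $q$. It covers fixed fields as well as fields of size about $n$, over which the optimal codes of~\cite{TB} are defined.

\begin{corollary}\label{cor:gap}
Let $0<\varepsilon<1/2$. There are $q_0$ and $\eta>0$, depending only on $r$, $\delta$ and $\varepsilon$, with the following property. If $q_0\le q\le2^{\eta n}$ and $\varepsilon n\le d\le(1-\varepsilon)n$, then
\[
\LP_s\ge2^{\eta n}q^{k^*}\qquad\text{for all } s\le(1-\varepsilon)\min\{k^*,d\}.
\]
Moreover, for these parameters none of the three programs in Proposition~\ref{prop:compare} gives an upper bound on the dimension smaller than $k^*+\lfloor\eta n/\log_2q\rfloor$.
\end{corollary}

\begin{proof}
Let $\alpha=\varepsilon^2/N$. Since $\min\{k^*,d\}\ge\varepsilon n/N$, we have $s\le\min\{k^*,d\}-\alpha n$. By~\eqref{eq:error} we can choose $q_0\ge2^{20N^4}$ and $\eta\le\alpha/8$ so that $3rb\log_2q\le\alpha n/4$. Then Theorem~\ref{thm:main} applies. The integer $v=\min\{d,n-d\}-s$ satisfies $\alpha n-1\le v\le(n-s)/2$, so $\Gamma_s=\binom{n-s}v\ge2^v$. As $\alpha n\ge8\eta n\ge8$, the vector of Theorem~\ref{thm:main} has
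\[
|a|\ge2^{-\alpha n/4+(\alpha n-1)/2}q^{k^*}\ge2^{\eta n}q^{k^*}.
\]
We also have $\alpha n\ge\log_2q_0\ge2N$. Hence $d\ge\delta$, and the choice $s=N$ is allowed. For this choice $a_Y^\perp=\lambda_Y^\perp=0$ whenever $|Y|=1$. The last statement now follows from Proposition~\ref{prop:compare}.
\end{proof}

\begin{remark}
The upper limits on $s$ and $q$ in Corollary~\ref{cor:gap} are essentially best possible. By Proposition~\ref{prop:upper}(2), the gap vanishes at $s=\min\{k^*,d\}$. By Proposition~\ref{prop:upper}(1), already $\LP_0$ proves $k\le k^*$ when $q\ge2^n$. So, among fields of size at least $q_0$ and for $s\le(1-\varepsilon)\min\{k^*,d\}$, the program starts to imply the Generalized Singleton Bound at field size $2^{\Theta(n)}$.
\end{remark}

We finish by computing the exact size of the gap.

\begin{corollary}\label{cor:exact}
Let $n,q\to\infty$ with $\log q=o(n)$. Suppose that $d/n\to\Delta\in(0,1)$ and $s/n\to\tau$, where
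\[
\tau<\min\left\{\Delta,\ \frac rN(1-\Delta)\right\}.
\]
If $\delta=2$ or $\tau=0$, then
\[
\frac1n\log_2\frac{\LP_s}{q^{k^*}}\longrightarrow\frac{N-1}N\,(1-\tau)\,h\left(\frac{\max\{\Delta,1-\Delta\}}{1-\tau}\right).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:error} we have $q^{3rb}=2^{o(n)}$. Since $k^*/n\to r(1-\Delta)/N$, Theorem~\ref{thm:main} applies for large $n$. If $\delta=2$, then $r/(r+1)=(N-1)/N$, and if $\tau=0$, then $2^{s}=2^{o(n)}$. In both cases $\LP_s\ge q^{k^*}\Gamma_s^{(N-1)/N}2^{-o(n)}$. Proposition~\ref{prop:upper}(3) gives the matching upper bound, and~\eqref{eq:entropy} gives the limit.
\end{proof}

When $r(1-\Delta)/N<\Delta$, the exponent does not tend to zero as $\tau$ approaches the threshold. The hierarchy then reaches the Generalized Singleton Bound by a jump.

\begin{example}
Let $r=\delta=2$ and $\Delta=1/2$, so that $k^*/n\to1/3$. The limit in Corollary~\ref{cor:exact} takes the following values, rounded to three decimals.
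\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\tau$ & $0$ & $0.1$ & $0.2$ & $0.3$ & $\tau\uparrow1/3$\\
\hline
exponent & $0.667$ & $0.595$ & $0.509$ & $0.403$ & $0.361$\\
\hline
\end{tabular}
\end{center}
Thus $\LP_s\ge2^{0.36n}q^{k^*}$ for every $\tau<1/3$ and all large $n$, while $\LP_s\le q^{k^*}$ for $s\ge k^*$. By Proposition~\ref{prop:compare}, the three-block program exceeds $q^{k^*}$ by a factor of at least $2^{2n/3-o(n)}$ for these parameters.
\end{example}

\begin{remark}
For $\delta\ge3$ and $\tau>0$ we do not determine the exponent exactly. The same proof places every limit point between the expression of Corollary~\ref{cor:exact} and the one with $r/(r+1)$ in place of $(N-1)/N$. We have also made no attempt to optimize $q_0$, and we do not know the smallest field over which an exponential gap to the Generalized Singleton Bound occurs.
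\end{remark}

\end{document}
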